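\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How Many Indices Can an Additive Single--Index Cointegrating Model Have?\\ A Sharp Threshold for Random Walk Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive single--index model is a neural network with one hidden layer. With independent observations, a bound on the total weight of the units suffices for consistent estimation, however many units there are. We show that this fails when the regressors form a random walk of fixed dimension $d\ge3$, and we find exactly where it fails.

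Let the walk have i.i.d.\ centred increments with a density and three moments. Let the total weight be bounded, in a norm that is finite for ReLU, sigmoid and Hermite--function links. If the number of indices is $o(n^{1/4}/\sqrt{\log n})$, then the regression function can be estimated consistently on any fixed ball, uniformly over the model. Links and directions are unknown, and no separation or sign condition is imposed. The errors are i.i.d., have finite variance, and may depend on the next innovation of the regressors.

If the errors have an independent Gaussian component, the same growth condition is necessary, even when all units share a known non--affine activation. For unequal weights $v_j$, possibly infinitely many, the exact condition is $\sum_j\min\{v_j,n^{-1/4}\sqrt{\log n}\}\to0$. Knowing the directions raises the critical number of indices to $\sqrt n$.

\smallskip
\noindent{\bf Key words}: Additive single--index models; minimax theory; neural networks; nonlinear cointegration; transience.
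\end{abstract}

\section{Introduction}

Long--run relations in economics often involve several trending variables and have no known functional form. This combination is hard to handle. A random walk in three or more dimensions is transient, so only finitely many observations ever fall near a given point. Local averaging cannot recover the regression function there, and some structure must carry information back from distant observations.

Dong, Gao, Peng and Tu (2023) propose sums of single--index functions for this purpose, and point out that such sums are neural networks with one hidden layer. Their theory takes the links as known and the number of indices as fixed. For integrable links it also requires all index vectors to coincide. Yet a network is flexible only because its width can grow. We therefore ask how wide it may be.

Consider the model
\begin{equation}\label{m1}
y_t=m(x_t)+e_t,\qquad m(x)=\sum_{j=1}^{p}g_j(\theta_j^\top x),\qquad x_t=x_{t-1}+w_t,
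\end{equation}
for $1\le t\le n$. Here $x_t\in\R^d$ with $d\ge3$ fixed, the links $g_j$ and unit vectors $\theta_j$ are unknown, and $p=p_n$ may diverge or be infinite. We bound the total weight $\sum_j\|g_j\|_\G$, in a norm defined in Section 3, and estimate $m$ on a fixed ball. Under the assumptions of Section 3, which include i.i.d.\ increments and, for necessity, a Gaussian error component, a uniformly consistent estimator exists if and only if
\begin{equation}\label{thr}
p_n=o\big(n^{1/4}/\sqrt{\log n}\big).
\end{equation}
Four features of this result deserve mention.

(i) The threshold is exact, including the logarithm. It is the same for every fixed $d\ge3$.

(ii) It is the same for unknown links as for a known activation, and the same for unbounded, sigmoidal and integrable activations.

(iii) Directions may be arbitrarily close and units may almost cancel. The individual units need not be identified.

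(iv) It is caused by transience. No limit on width arises for independent or suitably mixing data (Barron, 1994; Chen and White, 1999), or for a random walk with $d\le2$.

\medskip
The order in \eqref{thr} has a simple explanation. The local shape of a unit is seen only while $x_t$ is near a hyperplane, which happens about $\sqrt n$ times. There are polynomially many distinguishable hyperplanes, so a localized unit is lost in the noise when its weight is below
\[
\lambda_n\equiv n^{-1/4}\sqrt{\log n}.
\]
The hyperplanes of $1/\lambda_n$ such units can all pass through the origin. Together these units change $m(0)$ by a constant.

The main work is to show that nothing worse can happen. A group of nearly parallel units might be large at the origin and cancel along the observed path. Our estimator first screens directions with a Huber score, and then runs gradient descent backwards in time on the selected directions. Two arguments remove the need for separation. The walk spends time of order at most $(\log n)/\alpha$, on average, in two slabs that meet at angle $\alpha$, while a random partition of the directions splits them with probability proportional to $\alpha$. These factors cancel, so the cells of the partition decouple. Within a cell, stationarity of the increments shows that a function which is small along the path is also small near the starting point.

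Limit theory for parametric nonlinear cointegration goes back to Park and Phillips (2001); see Wang (2026) for recent work. Chang and Park (2003) treat simple neural networks, and Dong, Gao and Tj{\o}stheim (2016) treat one index with an unknown integrable link. Kernel methods rely on recurrence (Karlsen, Myklebust and Tj{\o}stheim, 2007; Wang and Phillips, 2009). Schienle (2011) and Dong and Linton (2018) study additive models in known coordinates. To our knowledge, this literature keeps the number of indices fixed. The closest analogues of \eqref{thr} are in sequence models. Collier, Comminges and Tsybakov (2017) study the sum of the coordinates of a sparse vector. Lev, Peled and Peres (2015) find a transition at Hausdorff dimension $1/2$ for recovering a measure from noisy Fourier coefficients.

Our setting is narrower than that of Dong et al.\ (2023) in three respects. The increments are independent, the errors have finite variance, and there are no additional stationary regressors. We also estimate $m$ rather than the index vectors.

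Section 2 presents the estimation device in a general setting, and Section 3 lists the assumptions. Section 4 gives the estimator and the main results, and Section 5 concludes. Lemmas are stated in Appendix A, the main results are proved in Appendix B, and the lemmas in Appendix C.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\ii^2=-1$, and $d_{TV}$ is total variation distance. For unit vectors,
\[
\alpha(\theta,\theta')\equiv\{1-(\theta^\top\theta')^2\}^{1/2}=\|\theta\theta^\top-\theta'\theta'^\top\|/\sqrt2
\]
is the sine of their angle. Positive constants $c,C$ may change from line to line. They may depend on $d$, the law of the innovations, the ball in the loss and the activation, but never on $n$, $p$ or $m$.

\section{Reverse gradient descent and estimation at a point}

We set model \eqref{m1} aside in this section. The problem here is to recover the value of a function at the start of a path from its values at later points. The path need not return.

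\medskip
\noindent{\bf Assumption 2.1}. \emph{The sequence $X_0,\ldots,X_T$ in $\R^d$ has strictly stationary increments, $X_0=x$ is fixed, and $\E\max_{0\le s\le T}\|X_s\|^2\le H$ for some $H\ge1$.}
\medskip

Take unit vectors $\vartheta_j$, positive numbers $\pi_j$ summing to one, and a step size $0<\mu\le1/2$. Define a kernel and weights by
\begin{equation}\label{wts}
K(z)=\sum_j\pi_je^{-|\vartheta_j^\top z|},\qquad
\omega_k=\mu\Big\{K(X_k-X_0)-\sum_{s=1}^{k-1}\omega_sK(X_k-X_s)\Big\},\quad k\ge1,
\end{equation}
and put $\bar\omega_k=(1-k/T)\omega_k$. The error in recovering a function $f$ is
\[
\mathcal E(f)\equiv f(X_0)-\sum_{k=1}^{T-1}\bar\omega_kf(X_k).
\]

\begin{theo}\label{th21}
Let Assumption 2.1 hold. Let $h(u)=\int e^{\ii\xi u}a(\xi)d\xi$ with $|a(\xi)|\le V/(1+\xi^2)$, and write $h_\theta(z)=h(\theta^\top z)$. For all unit vectors $\theta,\theta'$ and an absolute constant $C$:
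\begin{enumerate}[(1)]
\item $\sum_k\bar\omega_k^2\le\mu$, and $\bar\omega_k$ depends only on $X_0,\ldots,X_k$;
\item $\E|\mathcal E(h_\theta)|\le\sqrt2\int|a(\xi)|d\xi$;
\item $\E|\mathcal E(h_\theta)-\mathcal E(h_{\theta'})|\le CV(\|\theta-\theta'\|\sqrt H)^{1/2}$;
\item $\E|\mathcal E(h_{\vartheta_j})|\le CV\min\{1,\sqrt H/(\pi_j\mu T)\}^{1/4}$ for every $j$.
\end{enumerate}
\end{theo}

The proof is in Appendix B. Assertion (1) controls martingale noise. Assertion (2) says that directions omitted from the kernel are not amplified beyond a constant factor. For a random walk, $H$ is of order $T$, so (4) shows that $o(\sqrt T)$ given directions can be handled at once, whatever their configuration.

{\bf Remark 2.1}. The $\omega_k$ are a kernel version of the decorrelating weights of Deshpande, Mackey, Syrgkanis and Taddy (2018), who also note the connection with gradient descent in reverse time. Inequality \eqref{reg} below is a standard loss bound for gradient descent (Cesa-Bianchi, Long and Warmuth, 1996). Using shift invariance to pass from average to pointwise error is an idea from adaptive filtering (Nemirovski, 2000). Here it is applied to the law of the path, and it takes the place of a lower bound on the eigenvalues of the design.

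\section{Assumptions in model \eqref{m1}}

\noindent{\bf Assumption 3.1}.
\begin{enumerate}[(i)]
\item \emph{$d\ge3$ is fixed, $x_0=0$, and the pairs $(w_{t+1},e_t)$, $t\ge0$, are i.i.d.\ with mean zero.}
\item \emph{$w_1$ has a Lebesgue density, $\E\|w_1\|^3<\infty$ and $\E e_0^2<\infty$.}
\end{enumerate}

Dependence between $e_t$ and $w_{t+1}$ is unrestricted, as is usual in predictive regression. We write $\F_t=\sigma\{(w_{s+1},e_s):s<t\}$, so that $x_t$ is $\F_t$--measurable. The next assumption is used only for lower bounds.

\medskip
\noindent{\bf Assumption 3.2}. \emph{$e_t=e_t'+e_t''$, where the $e_t''$ are i.i.d.\ $N(0,s_0^2)$ with $s_0>0$, and are independent of $\{w_t,e_t'\}$.}
\medskip

It holds, for example, when $(w_{t+1},e_t)$ is Gaussian with a nonsingular covariance matrix.

We describe the links by their generalized second derivatives. Let $\G$ consist of the functions
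\begin{equation}\label{G}
g(u)=a+bu+\frac12\int|u-r|\,g''(dr)\quad\text{with}\quad
\|g\|_\G\equiv|a|+|b|+\int(1+|r|)\,|g''|(dr)<\infty,
\end{equation}
where $g''$ is a signed measure. For the ReLU, $g''$ is the Dirac measure. The class also contains the softplus, logistic and hyperbolic tangent functions, and all polynomials multiplied by $e^{-u^2}$. The last family includes the integrable links in the empirical study of Dong et al.\ (2023). Every $g\in\G$ is Lipschitz with constant $\|g\|_\G$. The norm is unchanged by reflection, and $\|g(\cdot+r)\|_\G\le(1+|r|)\|g\|_\G$.

\medskip
\noindent{\bf Assumption 3.3}. \emph{The links belong to $\G$ and $\sum_j\|g_j\|_\G\le1$.}
\medskip

Any other fixed bound reduces to this one by rescaling $y_t$. We use three classes of regression functions:
\begin{itemize}
\item $\mathcal M_p$ contains all $m$ that satisfy Assumption 3.3 with at most $p$ indices.
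\item For $v=(v_1,v_2,\ldots)$ with $v_j\ge0$ and $\sum_jv_j=1$, $\mathcal M(v)$ contains all $m$ with $\|g_j\|_\G\le v_j$ for every $j$.
\item For a known activation with $\|\sigma\|_\G\le1$, $\mathcal N_p(\sigma)\subset\mathcal M_p$ contains the networks $\sum_{j\le p}\gamma_j\sigma(\theta_j^\top x+r_j)$ with $\sum_j|\gamma_j|(1+|r_j|)\le1$.
\end{itemize}
Fix $R_0>0$. The risk of an estimator and the minimax risk of a class are
\[
\mathcal R_n(\widehat m,m)=\E\min\Big\{1,\sup_{\|x\|\le R_0}|\widehat m(x)-m(x)|\Big\},\qquad
\mathcal R_n(\mathcal M)=\inf_{\widehat m}\sup_{m\in\mathcal M}\mathcal R_n(\widehat m,m).
\]
The walk spends only $O_P(1)$ periods in this ball, so a good average fit along the path does not control the risk.

\section{Asymptotic theory}

\subsection{Unknown directions}

Write $\lambda=\lambda_n$ and $\tau=\lambda\sqrt n$. The estimator has one tuning parameter $\eps\in[\lambda,1]$. Set
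\[
\delta=\eps^{1/16},\quad \ell=2\lceil1/\delta\rceil,\quad N=\lfloor\delta^4\lambda^{-2}\rfloor,\quad n_0=\lceil\lambda^{-2}\rceil,\quad n_1=\lfloor n/2\rfloor,
\]
and $M=\lceil\delta^{-1/32}\rceil$, $L=\lfloor M^{1/(4d+6)}\rfloor$. Let
\[
z_t=y_{t+1}-y_t,\qquad \mathsf Pf(x)=\E f(x+w_1),\qquad q=\mathsf Pm-m.
\]
Then $\E(z_t|\F_t)=q(x_t)$. The function $q$ has the same directions as $m$, but its links are always integrable. We estimate $q$ first.

\emph{Step 1: screening.} Let $\Theta_n$ be an $n^{-2}$--net of the unit sphere with at most $Cn^{2d}$ points. Let $\mathcal I_n$ be the set of intervals $[a,b)\subset[-n,n]$ of length at most one with $a,b\in n^{-1}\mathbb Z$. Let $\mathcal T$ be the set of even $t\in[n_0,n_1]$. With the Huber score $\psi(z)=\max\{-1/\lambda,\min(z,1/\lambda)\}$, define
\[
S(\theta,I)=\sum_{t\in\mathcal T}1\{\theta^\top x_t\in I\}\psi(z_t).
\]
Call $\theta\in\Theta_n$ \emph{active} if $\max_{I\in\mathcal I_n}|S(\theta,I)|>\delta^{-8}\tau$. Let $\vartheta_1,\ldots,\vartheta_J$ be a maximal $\lambda$--separated set of active vectors. If none is active, use one fixed unit vector.

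\emph{Step 2: filtering.} For $x\in\R^d$, form the weights \eqref{wts} with these directions and with
\[
\pi_j=1/J,\quad \mu=\delta,\quad T=\lfloor N/\ell\rfloor,\quad X_0=x,\quad X_k=x_{k\ell}\ \ (k\ge1).
\]
Put $\widetilde q(x)=\sum_{k=1}^{T-1}\bar\omega_kz_{k\ell}$, and let $\widehat q(x)$ be $\widetilde q(x)$ truncated at $\pm\log(1/\delta)$.

\emph{Step 3: undoing the differencing.} With $t_b=n_1+2+bM$, and $[x]=\lfloor Lx\rfloor/L$ taken coordinatewise, put
\[
\widetilde m(x)=-M^{-3}\sum_{b=0}^{M^3-1}\sum_{k=0}^{M-1}\widehat q\big([x]+x_{t_b+k}-x_{t_b}\big).
\]

\emph{Step 4: the affine part.} Let $\widetilde y_t=y_t-\widetilde m(x_t)$. Let $\widehat b$ be the least squares coefficient of $\widetilde y_t-\widetilde y_{t-2}$ on $w_t$ over $3\le t\le L$, without intercept. Let $\widehat a$ be the average of $\widetilde y_t-\widehat b^\top x_t$ over $1\le t\le\sqrt L$. The estimator is
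\[
\widehat m_\eps(x)=\widetilde m(x)+\widehat a+\widehat b^\top x.
\]
If $\delta>1/2$, or if some step has too few observations to be defined, put $\widehat m_\eps=0$. The construction does not use the links, the directions or the law of the innovations.

\begin{theo}\label{th41}
Let Assumptions 3.1 and 3.3 hold. There is $\kappa>0$, depending only on $d$, such that for all $n\ge3$ and $\eps\in[\lambda_n,1]$,
\[
\sum_j\min\{\|g_j\|_\G,\lambda_n\}\le\eps\quad\Longrightarrow\quad\mathcal R_n(\widehat m_\eps,m)\le C\eps^\kappa.
\]
\end{theo}

The sum on the left also bounds the minimax risk from below. Put
\[
\eps_n(v)\equiv\sum_j\min\{v_j,\lambda_n\}\in[\lambda_n,1].
\]

\begin{theo}\label{th42}
Under Assumptions 3.1 and 3.2, for all large $n$ and uniformly in $v$,
\[
c\,\eps_n(v)\le\mathcal R_n(\mathcal M(v))\le C\eps_n(v)^\kappa.
\]
Hence, for any sequence $v^{(n)}$, $\mathcal R_n(\mathcal M(v^{(n)}))\to0$ if and only if $\eps_n(v^{(n)})\to0$.
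\end{theo}

\begin{cor}\label{cor41}
Let Assumptions 3.1 and 3.2 hold, and let $\sigma$ be non--affine with $\|\sigma\|_\G\le1$. The following are equivalent:
\[
\text{(a) }\mathcal R_n(\mathcal M_{p_n})\to0;\qquad
\text{(b) }\mathcal R_n(\mathcal N_{p_n}(\sigma))\to0;\qquad
\text{(c) }p_n=o\big(n^{1/4}/\sqrt{\log n}\big).
\]
Assumption 3.2 is not needed for (c) to imply (a) and (b).
\end{cor}

{\bf Remark 4.1}. For a fixed sequence $v$, dominated convergence gives $\eps_n(v)\to0$. Thus infinitely many indices are admissible under any fixed summable bound on their weights, even if the directions are dense in the sphere. The risk decays as a power of $n$ if $v_j\le Cj^{-1-\eta}$, or if $p_n\le n^{1/4-\eta}$, for some $\eta>0$. The exponent $\kappa$ from our proof is very small. We determine the boundary of consistency, and do not claim the optimal rate below it.

{\bf Remark 4.2}. If $d\le2$, the walk visits every ball infinitely often. Averaging $y_t$ over these visits is uniformly consistent over all $1$--Lipschitz functions, so width plays no role. If $d\ge3$, a second hidden layer makes consistency impossible even at fixed size. The two--layer ReLU network $(1-\sum_k|x^{(k)}|)_+$ has compact support. Under Assumptions 3.1 and 3.2, Lemma \ref{A1} shows that its Kullback--Leibler divergence from $m=0$ stays bounded.

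\subsection{Known directions}

To measure the cost of searching for the directions, let $\mathcal M_p(\theta_1,\ldots,\theta_p)$ be the part of $\mathcal M_p$ with prescribed directions. Define
\[
\mathcal R_n^*(p)=\sup_{\theta_1,\ldots,\theta_p}\mathcal R_n\big(\mathcal M_p(\theta_1,\ldots,\theta_p)\big).
\]

\begin{theo}\label{th43}
Under Assumptions 3.1 and 3.2, for all large $n$ and uniformly in $p\ge1$,
\[
c\min\{1,p/\sqrt n\}\le\mathcal R_n^*(p)\le C\min\{1,p/\sqrt n\}^\kappa.
\]
Hence $\mathcal R_n^*(p_n)\to0$ if and only if $p_n=o(\sqrt n)$. The upper bound does not need Assumption 3.2.
\end{theo}

\section{Conclusion}

Under the assumptions of Section 3, an additive single--index model in three or more random walks can be estimated consistently, uniformly over the model, exactly when it has $o(n^{1/4}/\sqrt{\log n})$ indices. Ignorance of the links does not move this boundary. Ignorance of the directions lowers it from $\sqrt n$. The optimal rate below the boundary remains open, as does the extension to serially dependent increments. Theorem \ref{th21} already allows such dependence, but our differencing and sample splitting arguments do not.

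\section*{References}
{\footnotesize\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68:337--404.

Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning}, 14:115--133.

Bartal, Y. (1996). Probabilistic approximation of metric spaces and its algorithmic applications. \emph{Proceedings of the 37th Symposium on Foundations of Computer Science}, 184--193.

Bass, R. F. and Khoshnevisan, D. (1992). Local times on curves and uniform invariance principles. \emph{Probability Theory and Related Fields}, 92:465--492.

Cesa-Bianchi, N., Long, P. M. and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7:604--619.

Chang, Y. and Park, J. Y. (2003). Index models with integrated time series. \emph{Journal of Econometrics}, 114:73--106.

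Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. \emph{IEEE Transactions on Information Theory}, 45:682--691.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 45:923--958.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{International Conference on Machine Learning}; extended version, arXiv:1712.06695.

Dong, C., Gao, J., Peng, B. and Tu, Y. (2023). Robust M-estimation for additive single-index cointegrating time series models. arXiv:2301.06631.

Dong, C., Gao, J. and Tj{\o}stheim, D. (2016). Estimation for single-index and partially linear single-index integrated models. \emph{Annals of Statistics}, 44:425--453.

Dong, C. and Linton, O. (2018). Additive nonparametric models with time variable and both stationary and nonstationary regressors. \emph{Journal of Econometrics}, 207:212--236.

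Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3:100--118.

Karlsen, H. A., Myklebust, T. and Tj{\o}stheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. \emph{Annals of Statistics}, 35:252--299.

Lev, N., Peled, R. and Peres, Y. (2015). Separating signal from noise. \emph{Proceedings of the London Mathematical Society}, 110:883--931.

Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Mathematics} 1738, Springer.

Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear regressions with integrated time series. \emph{Econometrica}, 69:117--161.

Schienle, M. (2011). Nonparametric nonstationary regression with many covariates. SFB 649 Discussion Paper, Humboldt University, Berlin.

Wang, Q. (2026). Limit theorems for a class of martingale arrays with applications in nonlinear cointegrating regression. arXiv:2608.10322.

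Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. \emph{Econometric Theory}, 25:710--738.

}

\appendix

\section{Lemmas}

Assumption 3.1 holds throughout this appendix. The symbols $\theta,\theta'$ denote unit vectors, and $I,I'$ denote intervals of length at most one.

\begin{lemma}\label{A1}
For $t\ge1$, $r\ge1$ and $z\in\R^d$:
\begin{enumerate}[(1)]
\item $\PP(\theta^\top x_t\in I)\le C/\sqrt t$ and $\PP(\theta^\top x_t\in I,\ \theta'^\top x_t\in I')\le C/\{t\,\alpha(\theta,\theta')\}$;
\item $\sum_{s\ge1}\PP(\|x_s\|\le r)\le Cr^2$;
\item the laws of $x_t$ and $x_t+z$ satisfy $d_{TV}\le C(1+\|z\|)/\sqrt t$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{A2}
Define
\begin{align*}
\Gamma_1&=\sup_{\theta,I}\#\{t\le n:\theta^\top x_t\in I\},\\
\Gamma_2&=\sup_{\theta,\theta',I,I'}\alpha(\theta,\theta')\,\#\{t\le n:\theta^\top x_t\in I,\ \theta'^\top x_t\in I'\}.
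\end{align*}
Then $\E\Gamma_1\le C\sqrt n$, and $\PP(\Gamma_2>C_0\log^2n)\le C/n$ for some constant $C_0$.
\end{lemma}

The absence of a logarithm in the first bound is what makes \eqref{thr} exact. Bass and Khoshnevisan (1992) give closely related uniform results for local times.

\begin{lemma}\label{A3}
Let Assumption 3.3 hold and put $v_j=\|g_j\|_\G$.
\begin{enumerate}[(1)]
\item We have $q(x)=\sum_jq_j(\theta_j^\top x)$. The Lipschitz constant and total variation of $q_j$, the integral $\int(1+|u|)|q_j(u)|du$, and the sum $\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|q_j|$ are all at most $Cv_j$. Moreover, $q_j(u)=\int e^{\ii\xi u}a_j(\xi)d\xi$ with $|a_j(\xi)|\le Cv_j/(1+\xi^2)$.
\item $z_t$ is $\F_{t+2}$--measurable, $\E(z_t|\F_t)=q(x_t)$ and $\E(z_t^2|\F_t)\le C$. This holds for any starting point of the walk.
\item For every integer $M\ge1$ there are $a^*\in\R$ and $b^*\in\R^d$ with $\|b^*\|\le1$ and
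\[
|\mathsf P^Mm(x)-a^*-b^{*\top}x|\le C(1+\|x\|)^2/\sqrt M\quad\text{for all }x.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{A4}
Let $v_j\ge0$ and $\sum_jv_j\le1$. After changing the signs of some $\theta_j$, the indices $j$ can be partitioned into cells $Q$, each with a unit vector $\theta_Q$, so that
\[
\|\theta_j-\theta_Q\|\le C\lambda\quad(j\in Q),\qquad
\sum_{j,k\text{ in different cells}}\frac{v_jv_k}{\alpha(\theta_j,\theta_k)}\le\frac C\lambda.
\]
\end{lemma}

\begin{lemma}\label{A5}
Suppose that
\begin{equation}\label{gcond}
\int g(u)du=0,\qquad\sum_{k\in\mathbb Z}(1+|k|)\sup_{[k,k+1]}|g|<\infty.
\end{equation}
Let $\bar g(x)$ be the mean of $g(\theta^\top x)$ for $\theta$ uniform on the sphere. Then $\E\sum_{t\ge1}|\bar g(x_t)|<\infty$.
\end{lemma}

\section{Proofs of the main results}

\noindent{\bf Proof of Theorem \ref{th21}}. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. The functions $\phi_s=K(\cdot-X_s)$ have norm one, and the operators $\Pi_sf=f-\mu f(X_s)\phi_s$ are self--adjoint.

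(1) Put $r_k=\phi_0-\sum_{s=1}^k\omega_s\phi_s$. By \eqref{wts}, $\omega_k=\mu r_{k-1}(X_k)$, so $r_k=\Pi_kr_{k-1}$ and
\[
\|r_k\|_{\mathcal H}^2=\|r_{k-1}\|_{\mathcal H}^2-2\omega_k^2/\mu+\omega_k^2\le\|r_{k-1}\|_{\mathcal H}^2-\omega_k^2/\mu.
\]
Summing gives $\sum_k\omega_k^2\le\mu$. The second claim is clear from \eqref{wts}.

For the other assertions, take real inputs $\zeta_1,\ldots,\zeta_T$ and run the backward recursion
\[
f_T=0,\qquad\eta_s=\zeta_s-f_s(X_s),\qquad f_{s-1}=f_s+\mu\eta_s\phi_s.
\]
For $f\in\mathcal H$, put $\rho_s=\zeta_s-f(X_s)$. Since $\mu\le1/2$,
\[
\|f-f_{s-1}\|_{\mathcal H}^2-\|f-f_s\|_{\mathcal H}^2=-2\mu\eta_s(\eta_s-\rho_s)+\mu^2\eta_s^2\le-\mu\eta_s^2/2+\mu\rho_s^2.
\]
Hence
\begin{equation}\label{reg}
\sum_{s=1}^T|\eta_s|^2\le2\sum_{s=1}^T|\zeta_s-f(X_s)|^2+2\|f\|_{\mathcal H}^2/\mu.
\end{equation}
The recursion is linear, so \eqref{reg} with $f=0$ also holds for complex inputs. Unrolling it gives
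\[
f_s(X_s)=\sum_{k=s+1}^T\zeta_k\,\mu\langle\phi_k,\Pi_{k-1}\cdots\Pi_{s+1}\phi_s\rangle=\sum_{k=s+1}^T\omega_{k-s}^{(s)}\zeta_k,
\]
where $\omega^{(s)}$ denotes the weights \eqref{wts} for the path $X_s,X_{s+1},\ldots$.

For $b\in\R^d$, define
\[
D_k(b)=1-\sum_{s=1}^k\omega_se^{\ii b^\top(X_s-X_0)},\qquad D=\frac1T\sum_{k=0}^{T-1}D_k.
\]
Then
\begin{equation}\label{Eh}
\mathcal E(h_\theta)=\int e^{\ii\xi\theta^\top x}D(\xi\theta)a(\xi)d\xi.
\end{equation}
Let $D^{(s)}$ be $D_{T-s}$ computed from the path started at $X_s$. The input $\zeta_s=e^{\ii b^\top X_s}$ produces the errors $\eta_s(b)=e^{\ii b^\top X_s}D^{(s)}(b)$. The weights depend only on the increments. By stationarity, the random functions $D^{(s)}$ and $D_{T-s}$ therefore have the same law.

(2) Jensen's inequality and \eqref{reg} with $f=0$ give
\begin{equation}\label{D2}
\E|D(b)|^2\le\frac1T\sum_{s=1}^T\E|D^{(s)}(b)|^2\le2.
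\end{equation}
Now use \eqref{Eh}.

(3) Let $R=\max_s\|X_s\|$. We have
\[
|D^{(s)}(b)-D^{(s)}(b')|\le|\eta_s(b)-\eta_s(b')|+R\|b-b'\|\,|\eta_s(b')|.
\]
Apply \eqref{reg} with $f=0$ to the difference of the two inputs, and to the second input. This gives $\E|D(b)-D(b')|^2\le CH\|b-b'\|^2$. Since $\|x\|^2\le H$, \eqref{Eh} and \eqref{D2} bound the left side of (3) by
\[
CV\int\frac{\min\{1,|\xi|\,\|\theta-\theta'\|\sqrt H\}}{1+\xi^2}d\xi\le CV(\|\theta-\theta'\|\sqrt H)^{1/2}.
\]

(4) Put $\beta=\sqrt H/(\pi_j\mu T)$. By (2) we may assume $\beta\le1$. For $B\ge1$, let $Z$ be a centred stationary Gaussian process on $\R$, independent of the path, with covariance function $\int_{-B}^Be^{\ii\xi u}(1+\xi^2)^{-1}d\xi$. Its paths are smooth and $\E\{Z(u)^2+Z'(u)^2\}=2B$. For the input $\zeta_s=Z(\vartheta_j^\top X_s)$,
\[
\E(\eta_s^2\mid X_0,\ldots,X_T)=\int_{-B}^B\frac{|D^{(s)}(\xi\vartheta_j)|^2}{1+\xi^2}d\xi.
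\]
Let $\chi$ be the piecewise linear cutoff equal to one on $[-R,R]$ and zero outside $[-R-1,R+1]$. Take $f(z)=(Z\chi)(\vartheta_j^\top z)$, so that $f(X_s)=\zeta_s$.

The kernel $e^{-|u-u'|}$ reproduces the Sobolev space with squared norm $\frac12\int(g^2+g'^2)$. Also, if $K-K_1$ is positive definite, then the space of the kernel $K_1$ embeds in that of $K$ with norm at most one (Aronszajn, 1950). Taking $K_1(z)=\pi_je^{-|\vartheta_j^\top z|}$ gives
\[
\E\|f\|_{\mathcal H}^2\le CB\,\E(R+1)/\pi_j\le CB\sqrt H/\pi_j.
\]
Use \eqref{reg}, stationarity and Jensen's inequality for $|\xi|\le B$, and \eqref{D2} for $|\xi|>B$. We obtain
\[
\int\frac{\E|D(\xi\vartheta_j)|^2}{1+\xi^2}d\xi\le CB\beta+\frac4B.
\]
Choose $B=\beta^{-1/2}$ and apply the Cauchy--Schwarz inequality to \eqref{Eh}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th41}}. The risk is at most one, so we may assume that $\delta$ is below a small constant. Since $\lambda\le\delta^{16}$, $n$ is then large and all four steps are defined. Note that
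\[
\tau\lambda=\tau^2/\sqrt n=\log n.
\]
Put $v_j=\|g_j\|_\G$ and discard zero links. Take the deterministic partition of Lemma \ref{A4}, reflecting $g_j$ whenever $\theta_j$ changes sign. Write $v_Q=\sum_{j\in Q}v_j$ and $q_Q(x)=\sum_{j\in Q}q_j(\theta_j^\top x)$.

Call a cell \emph{covered} if one of its directions is within $n^{-2}$ of an active vector. Every direction in a covered cell is within $C\lambda$ of some $\vartheta_k$. Let $\mathcal U$ be the set of uncovered cells.

Let $\PP_x$ denote the law of the model with $x_0=x$. By Lemma \ref{A1}(3) and the Markov property, the laws of $(x_t,y_t)_{t\ge\ell}$ under $\PP$ and $\PP_x$ satisfy
\begin{equation}\label{tv}
d_{TV}\le C(1+\|x\|)\delta^{1/2}.
\end{equation}
Suppose that $\|x\|^2\le\ell\le N'$. Under $\PP_x$, Theorem \ref{th21} applies to $X_k=x_{k\ell}$ with
\begin{equation}\label{hor}
T=\lfloor N'/\ell\rfloor,\qquad H=CN',\qquad\sqrt H/T\le C/(\delta\sqrt{N'}).
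\end{equation}
The bounds \eqref{pt} and \eqref{qt} below are trivial for $\|x\|^2>\ell$, so we assume $\|x\|^2\le\ell$ when proving them.

\medskip
\emph{Part 1: a good event.} Put $\bar S(\theta,I)=\sum_{t\in\mathcal T}1\{\theta^\top x_t\in I\}q(x_t)$. Let $\Omega$ be the event on which
\[
\max_{t\le n}\|x_t\|<n,\qquad\Gamma_1\le\delta^{-2}\sqrt n,\qquad\Gamma_2\le C_0\log^2n,\qquad\max_{\Theta_n\times\mathcal I_n}|S-\bar S|\le\delta^{-8}\tau/2.
\]
By Kolmogorov's inequality and Lemma \ref{A2}, the first three conditions fail with probability at most $C\delta^2$.

Lemma \ref{A3}(2) gives $|\E\{\psi(z_t)|\F_t\}-q(x_t)|\le C\lambda$. Since $\mathcal T$ contains only even times, $S-\bar S$ is a martingale sum plus a remainder bounded by $C\lambda\Gamma_1$. The martingale has increments bounded by $2/\lambda$ and predictable variation at most $C\Gamma_1$. When $\Gamma_1\le\delta^{-2}\sqrt n$, the remainder is at most $\delta^{-8}\tau/4$.

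Freedman's (1975) inequality states that a martingale sum $Y$, with increments bounded by $b$ and predictable variation $\langle Y\rangle$, satisfies
\[
\PP(|Y|\ge s,\ \langle Y\rangle\le V)\le2\exp\{-s^2/(2V+2bs)\}.
\]
For $s=\delta^{-8}\tau/4$ and $V=C\delta^{-2}\sqrt n$, the bound is at most $2\exp(-c\delta^{-8}\log n)$. There are polynomially many pairs $(\theta,I)$, so $\PP(\Omega^c)\le C\delta^2$.

\medskip
\emph{Part 2: few directions are selected.} Put $\nu(\theta,r)=\sum_jv_j1\{\alpha(\theta,\theta_j)\le r\}$. On $\Omega$, Lemma \ref{A3}(1) shows that every active $\theta$ satisfies
\begin{align*}
\delta^{-8}\tau/2&\le C\sum_jv_j\min\{\delta^{-2}\sqrt n,\ \log^2n/\alpha(\theta,\theta_j)\}\\
&\le C\{\delta^{-2}\sqrt n\,\nu(\theta,\lambda)+\tau\log n\;\nu(\theta,\lambda\log n)+\tau\}.
\end{align*}
The last term can be absorbed on the left. The $\vartheta_k$ are $\lambda$--separated, so $\sum_k\nu(\vartheta_k,r)\le C(r/\lambda)^{d-1}$ for $r\ge\lambda$. Summing over $k$ gives
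\begin{equation}\label{J}
J\le1+C(\delta^6/\lambda+\delta^8\log^dn)\le C_1\delta^6/\lambda\qquad\text{on }\Omega.
\end{equation}

\medskip
\emph{Part 3: uncovered cells are small along the path.} Let $j$ lie in an uncovered cell, and let $\theta\in\Theta_n$ be within $n^{-2}$ of $\theta_j$. Then $\theta$ is inactive, so on $\Omega$ we have $|\bar S(\theta,I)|\le2\delta^{-8}\tau$ for all $I\in\mathcal I_n$.

The step function $q_j^\circ(u)=q_j(\lfloor nu\rfloor/n)$ satisfies $|q_j(\theta_j^\top x_t)-q_j^\circ(\theta^\top x_t)|\le Cv_j/n$ on $\Omega$. On each interval $[k,k+1)$, express $q_j^\circ$ through its initial value and its jumps. By Lemma \ref{A3}(1), this represents $q_j^\circ$ on $[-n,n)$ as $\sum_{I\in\mathcal I_n}c_I1_I$ with $\sum_I|c_I|\le Cv_j$. Since $q$ is bounded,
\[
\Big|\sum_{t\in\mathcal T}q_j(\theta_j^\top x_t)q(x_t)\Big|\le Cv_j\delta^{-8}\tau\qquad\text{on }\Omega.
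\]
Sum over these $j$, and use $q_Q^2=q_Qq-\sum_{Q'\ne Q}q_Qq_{Q'}$. On $\Omega$ we get
\[
\sum_{Q\in\mathcal U}\sum_{t\in\mathcal T}q_Q(x_t)^2\le C\delta^{-8}\tau+\sum_{j,k\text{ in different cells}}\ \sum_{t=1}^n|q_j(\theta_j^\top x_t)q_k(\theta_k^\top x_t)|.
\]
By Lemmas \ref{A1}(1) and \ref{A4}, the last term has expectation at most $C(\log n)/\lambda=C\tau$. The times $1\le t<n_0$ contribute at most $C\sqrt{n_0}\le C\tau$ to $\E\sum_Q\sum_tq_Q(x_t)^2$. Let $\|q_Q\|_n^2$ be the sum of $q_Q(x_t)^2$ over all even $t\in[2,n_1]$. We have shown that
\begin{equation}\label{path}
\E\Big[1_\Omega\sum_{Q\in\mathcal U}\|q_Q\|_n^2\Big]\le C\delta^{-8}\tau.
\end{equation}

\medskip
\emph{Part 4: uncovered cells have small Fourier transforms.} Fix $x$. For the purpose of the proof, give each cell $Q$ its own filter. It has the true directions $\theta_j$, $j\in Q$, and
\[
\pi_j=v_j/v_Q,\quad\mu_Q=v_Q\delta^{12}/\tau,\quad T=\lfloor n_1/\ell\rfloor,\quad X_0=x,\quad X_k=x_{k\ell}\ \ (k\ge1).
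\]
Let $\mathcal E_Q$ be its error in recovering $q_Q$. By Theorem \ref{th21}(1) and two applications of the Cauchy--Schwarz inequality,
\[
\sum_{Q\in\mathcal U}|q_Q(x)|\le\sum_Q|\mathcal E_Q|+\sum_{Q\in\mathcal U}\sqrt{\mu_Q}\,\|q_Q\|_n
\le\sum_Q|\mathcal E_Q|+\Big(\frac{\delta^{12}}\tau\sum_{Q\in\mathcal U}\|q_Q\|_n^2\Big)^{1/2}.
\]
The first sum on the right runs over all cells, so it does not involve the screening. Theorem \ref{th21}(4), \eqref{hor} and H\"older's inequality give
\[
\E_x\sum_Q|\mathcal E_Q|\le C\sum_jv_j\min\{1,\delta^{-13}\lambda/v_j\}^{1/4}
\le C\Big(\delta^{-13}\sum_j\min\{v_j,\lambda\}\Big)^{1/4}\le C\delta^{3/4}.
\]
Since $\sum_Q|q_Q(x)|\le C$, we may truncate $\sum_Q|\mathcal E_Q|$ at a constant and transfer this bound to $\PP$ by \eqref{tv}. With \eqref{path} and Part 1, this yields
\begin{equation}\label{pt}
\E\sum_{Q\in\mathcal U}|q_Q(x)|\le C(1+\|x\|)\delta^{1/2}.
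\end{equation}

Put $G_Q=\sum_{j\in Q}q_j$ and $A_Q=\sum_{j\in Q}a_j$. Then $|q_Q(x)-G_Q(\theta_Q^\top x)|\le Cv_Q\lambda\|x\|$. Average \eqref{pt} over $x\sim N(0,R^2I_d)$, where $R\ge1$. Each $\theta_Q^\top x$ has density at least $c/R$ on $[-R,R]$, and $\int_{|u|>R}|G_Q|\le Cv_Q/R$. Hence, with $R=\delta^{-1/6}$,
\[
\E\sum_{Q\in\mathcal U}\int|G_Q|\le C(R^2\delta^{1/2}+1/R)\le C\delta^{1/6}.
\]
Now $|A_Q(\xi)|\le\min\{\int|G_Q|,\ Cv_Q/\xi^2\}$, so $\int|A_Q|\le C(v_Q\int|G_Q|)^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{W}
W\equiv\sum_{Q\in\mathcal U}\int|A_Q|\qquad\text{satisfies}\qquad\E W\le C\delta^{1/12}.
\end{equation}

\medskip
\emph{Part 5: the error of $\widehat q$.} The directions $\vartheta_k$, the set $\mathcal U$ and the variable $W$ are functions of the late data $(x_t,y_t)_{t\ge n_0}$. The early data $(x_{k\ell},z_{k\ell})_{1\le k<T}$ used in Step 2 are $\F_N$--measurable. The conditional law of the late data given $\F_N$ depends only on $x_N$. By Lemma \ref{A1}(3), the joint law of the two sets of data is therefore within
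\[
C\,\E(1+\|x_N\|)/\sqrt{n_0-N}\le C\delta^2
\]
of the product of its marginals in total variation. By \eqref{tv}, we may further generate the early data under $\PP_x$. These two changes alter $\E\min\{1,|\widetilde q(x)-q(x)|\}$ by at most $C(1+\|x\|)\delta^{1/2}$, and leave the law of the late data unchanged.

Work under this product law, condition on the late data, and suppose that $J\le C_1\delta^6/\lambda$. With $\mathcal E$ the error of the filter in Step 2,
\[
\widetilde q(x)-q(x)=\sum_k\bar\omega_k\{z_{k\ell}-q(x_{k\ell})\}-\sum_j\mathcal E\big(q_j(\theta_j^\top\cdot)\big).
\]
The first term is a martingale sum, because $\ell\ge2$. Its variance is at most $C\delta$ by Theorem \ref{th21}(1).

In the second term, replace $\theta_j$ by a $\vartheta_k$ within distance $C\lambda$ if its cell $Q$ is covered, and by $\theta_Q$ otherwise. By Theorem \ref{th21}(3), the total cost in mean is at most $C(\lambda\sqrt N)^{1/2}\le C\delta$. By Theorem \ref{th21}(4) and \eqref{hor}, the covered cells then contribute at most
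\[
C\{J/(\delta^2\sqrt N)\}^{1/4}\le C\delta^{1/2}.
\]
By Theorem \ref{th21}(2), applied to each $G_Q$, the uncovered cells contribute at most $\sqrt2W$. Using \eqref{J}, Part 1 and \eqref{W}, we conclude that under $\PP$,
\begin{equation}\label{qt}
\E\min\{1,|\widetilde q(x)-q(x)|\}\le C(1+\|x\|)\delta^{1/12}.
\end{equation}
Since $\sup|q|\le\log(1/\delta)$, truncation gives
\begin{equation}\label{qh}
\E|\widehat q(x)-q(x)|\le C(1+\|x\|)\delta^{1/16}\le C(1+\|x\|)M^{-2}\qquad\text{for all }x.
\end{equation}

\medskip
\emph{Part 6: the error of $\widehat m_\eps$.} We have $m=\mathsf P^Mm-\sum_{k<M}\mathsf P^kq$. The $M^3$ blocks of increments in Step 3 are independent of each other and of $\widehat q$. Let $x\in L^{-1}\mathbb Z^d$. By \eqref{qh}, replacing $\widehat q$ by $q$ changes $\widetilde m(x)$ by at most $CM(1+\|x\|+\sqrt M)M^{-2}$ in mean. After this replacement, $\widetilde m(x)$ has mean $-\sum_{k<M}\mathsf P^kq(x)$ and variance at most $C/M$. Lemma \ref{A3}(3) now shows that
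\[
\Delta(x)\equiv m(x)-\widetilde m(x)-a^*-b^{*\top}x\qquad\text{satisfies}\qquad\E|\Delta(x)|\le C(1+\|x\|)^2/\sqrt M
\]
at grid points. Also $|\Delta(x)-\Delta([x])|\le C/L$ everywhere. Summing over the grid gives, for $\Delta^*=\sup_{\|x\|\le L}|\Delta(x)|$,
\[
\E\Delta^*\le C/L+CL^{2d+2}/\sqrt M\le C/L.
\]

Let $\Omega'$ be the event on which
\[
\max_{t\le L}\|x_t\|\le L,\qquad\max_{t\le\sqrt L}\|x_t\|\le L^{1/3},\qquad\sum_{t=3}^Lw_tw_t^\top\ge cLI_d.
\]
Then $\PP(\Omega'^c)\le CL^{-1/6}$. For the first two conditions this follows from Kolmogorov's inequality. For the third, drop the terms with $\|w_t\|$ above a large constant and apply Chebyshev's inequality.

Since $\widetilde y_t=a^*+b^{*\top}x_t+e_t+\Delta(x_t)$, on $\Omega'$ we have
\[
\|\widehat b-b^*\|\le C\Delta^*+\frac CL\Big\|\sum_{t=3}^Lw_t(b^{*\top}w_{t-1}+e_t-e_{t-2})\Big\|.
\]
Here $w_t$ is independent of the factor that multiplies it. The summands are thus centred and $2$--dependent, with bounded variance, and $\E1_{\Omega'}\|\widehat b-b^*\|\le CL^{-1/2}$. It follows that
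\[
\E1_{\Omega'}|\widehat a-a^*|\le C(L^{-1/4}+L^{-1}+L^{1/3}L^{-1/2})\le CL^{-1/6}.
\]
As $L\ge R_0$ for small $\delta$, we obtain $\mathcal R_n(\widehat m_\eps,m)\le CL^{-1/6}\le C\eps^\kappa$, with $\kappa=1/\{3072(4d+6)\}$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th42}}. The upper bound is Theorem \ref{th41}. For the lower bound we use the second moment method for sparse mixtures, as in Collier et al.\ (2017). Revealing the $e_t'$ can only help the estimator, so we may take the errors to be $N(0,s_0^2)$ and independent of the walk.

Fix $g$ satisfying \eqref{gcond}, with $\|g\|_\G\le1$ and $g(0)\ne0$. For a small $a\in(0,1)$, put
\begin{equation}\label{alt}
\gamma_j=\min\{v_j,\lambda\},\qquad m(x)=a\sum_j\gamma_jg(\theta_j^\top x).
\end{equation}
Then $m\in\mathcal M(v)$ and $m(0)=ag(0)\eps_n(v)$, whatever the directions.

\emph{The prior.} Draw the $\theta_j$ independently and uniformly. Since $d\ge3$, we have $\PP\{\alpha(\theta,\theta_j)\le r\}\le Cr^2$ for all $r>0$. Let $\mathcal B$ be the event
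\[
\sup_\theta\sum_j\gamma_j1\{\alpha(\theta,\theta_j)\le\lambda^{3/4}\}\le(2d+2)\lambda.
\]
For fixed $\theta$, the variable $Y=\sum_j(\gamma_j/\lambda)1\{\alpha(\theta,\theta_j)\le2\lambda^{3/4}\}$ is a sum of independent variables in $[0,1]$, and $\E Y\le C\lambda^{1/2}$. Therefore
\[
\E\lambda^{-Y/2}\le\exp(\lambda^{-1/2}\E Y)\le C,\qquad\PP(Y>2d+2)\le C\lambda^{d+1}.
\]
A union bound over a $\lambda^{3/4}$--net gives $\PP(\mathcal B^c)\le C\lambda$. Our prior is the law of \eqref{alt} conditional on $\mathcal B$.

\emph{The path.} Put $U(\theta,\theta')=\sum_{t=1}^ng(\theta^\top x_t)g(\theta'^\top x_t)$. By Lemmas \ref{A2} and \ref{A5}, with probability at least $1/2$ the path satisfies
\[
|U(\theta,\theta')|\le C\min\{\sqrt n,\ \log^2n/\alpha(\theta,\theta')\}\ \text{ for all }\theta,\theta',\qquad\sum_{t=1}^n|\bar g(x_t)|\le C.
\]
Fix such a path, and directions $(\theta_j)\in\mathcal B$. Let $h(\theta')=\sum_j\gamma_jU(\theta_j,\theta')$. For uniform $\theta'$,
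\[
\sup|h|\le C(\lambda\sqrt n+\lambda^{-3/4}\log^2n)\le\frac{C\log n}\lambda,\qquad|\E h(\theta')|\le C,\qquad\E h(\theta')^2\le C\log^5n.
\]
The last bound uses Jensen's inequality and $\E\min\{n,\alpha(\theta,\theta')^{-2}\}\le C\log n$.

\emph{The second moment.} Put $b=a^2/s_0^2$. Choose $a$ so small that $b\le1$ and $b\lambda\sup|h|\le\frac18\log n$. Since $e^y\le1+y+y^2e^{|y|}$ and $\gamma_k\le\lambda$,
\[
\E e^{b\gamma_kh(\theta')}\le1+Cb\gamma_k+Cb\gamma_k\lambda n^{1/8}\log^5n\le e^{Cb\gamma_k}.
\]
Let $m,m'$ be independent draws from the prior. Given the path, the $\chi^2$ divergence of the mixture from the law under the zero function satisfies
\[
1+\chi^2=\E\exp\Big\{s_0^{-2}\sum_{t=1}^nm(x_t)m'(x_t)\Big\}\le\PP(\mathcal B)^{-1}\prod_ke^{Cb\gamma_k}\le2
\]
for small $a$ and large $n$. In the first inequality we removed the conditioning on $\mathcal B$ for $m'$.

The conditional total variation distance is thus at most $1/2$ on a set of paths with probability at least $1/2$. Unconditionally it is at most $3/4$, so the two error probabilities of any test sum to at least $1/4$. Consequently, for some $m\in\mathcal M(v)$, any given estimator misses $m(0)$ by at least $a|g(0)|\eps_n(v)/2$ with probability at least $1/8$. \qed

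\bigskip
\noindent{\bf Proof of Corollary \ref{cor41}}. Theorem \ref{th41} with $\eps=\min\{1,p_n\lambda_n\}$ shows that (c) implies (a). Clearly (a) implies (b).

To show that (b) implies (c), consider
\[
\sigma_2(u)\equiv\sigma(u+2)-2\sigma(u+1)+\sigma(u)=\int(1-|u+1-r|)_+\,\sigma''(dr),
\]
and $\sigma_3(u)=\sigma_2(u+1)-\sigma_2(u)$. By \eqref{G}, $\sigma_3$ satisfies \eqref{gcond}. Its Fourier transform is that of $\sigma''\ne0$ times a function with isolated zeros. Hence $\sigma_3(r_0)\ne0$ for some $r_0$.

Use $g=\sigma_3(\cdot+r_0)/\{8(4+|r_0|)\}$ in the preceding proof, with $p'=\lfloor p/4\rfloor$ equal weights $v_j=1/p'$. Each direction uses four units, and the functions \eqref{alt} lie in $\mathcal N_p(\sigma)$. So $\mathcal R_n(\mathcal N_p(\sigma))\ge c\min\{1,p\lambda_n\}$ for $p\ge4$ and large $n$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{th43}}. Put $\eps=\min\{1,p/\sqrt n\}=\delta^{16}$. For the upper bound we may again assume that $\delta$ is small. Omit Step 1. In Step 2 use the known directions, with $\pi_j=1/p$ and $T=\lfloor n_1/\ell\rfloor$. For $\|x\|^2\le\ell$, Theorem \ref{th21}(1), (4) and \eqref{hor} give
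\[
\E_x|\widetilde q(x)-q(x)|\le C\delta^{1/2}+C\{p/(\delta^2\sqrt n)\}^{1/4}\le C\delta^{1/2}.
\]
With \eqref{tv}, this proves \eqref{qt}. The rest of the proof of Theorem \ref{th41} is unchanged.

For the lower bound, use \eqref{alt} with $\gamma_j=\eps/p\le n^{-1/2}$ for $j\le p$, and with independent uniform directions. Averaging over the directions and the path, Lemmas \ref{A1}(1) and \ref{A5} give
\[
\E\sum_{t=1}^nm(x_t)^2\le a^2\Big\{\E\sum_{t=1}^n\bar g(x_t)^2+C\sqrt n\sum_j\gamma_j^2\Big\}\le Ca^2.
\]
Thus, for some fixed directions, the Kullback--Leibler divergence between $m$ and the zero function is at most $Ca^2$. For small $a$, Pinsker's inequality gives $d_{TV}\le1/2$. Since $m(0)=ag(0)\eps$, the testing argument in the proof of Theorem \ref{th42} applies. \qed

\section{Proofs of the lemmas}

Let $\varphi$ be the characteristic function of $w_1$. Since $w_1$ has a density and finite variance, for every $A$ there is $c_A>0$ with
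\begin{equation}\label{cf}
|\varphi(b)|\le\exp(-c_A\|b\|^2)\qquad\text{for }\|b\|\le A.
\end{equation}
Fix a function $F(u)=\int e^{\ii\xi u}\widehat F(\xi)d\xi\ge0$ with $F\ge1$ on $[-1,1]$, where $\widehat F$ is smooth and supported in $[-1,1]$. One may take $\widehat F$ to be a multiple of the self--convolution of a nonnegative even bump on $[-1/2,1/2]$.

\medskip
\noindent{\bf Proof of Lemma \ref{A1}}. Let $O$ be a $d\times k$ matrix with orthonormal columns, $k\le3$. Majorize the indicator of a cube by a product of copies of $F$. By \eqref{cf}, uniformly in $O$ and $z\in\R^k$,
\[
\PP(O^\top x_t-z\in[-1,1]^k)\le C\int_{[-1,1]^k}|\varphi(Ob)|^tdb\le Ct^{-k/2}.
\]
The case $k=1$ gives the first bound in (1). The intersection of the two slabs projects onto a parallelogram covered by $C/\alpha(\theta,\theta')$ unit squares, which gives the second. The case $k=3$ gives $\PP(\|x_t\|\le r)\le\min\{1,Cr^3t^{-3/2}\}$, and (2) follows by summation.

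For (3), let $f$ be the density of $w_1$. The self--convolution of $\min(f,1)$ is continuous and nonzero. So the density of $w_1+w_2$ dominates $\beta\chi^2$ for some $\beta\in(0,1)$ and some smooth compactly supported $\chi\ge0$ with $\int\chi^2=1$. Hence $x_t$ can be written as the sum of $B$ independent variables with density $\chi^2$ and a conditionally independent remainder, where $B$ is binomial with parameters $\lfloor t/2\rfloor$ and $\beta$.

Shifting one of these variables by $z/B$ costs at most $C\|z\|^2/B^2$ in squared Hellinger distance. This quantity is subadditive over products. Shifting all $B$ variables therefore costs at most $C\|z\|/\sqrt B$ in total variation. Finally, $\PP(B<\beta t/8)\le C/t$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{A2}}. We have $\Gamma_1\le\sup_{\theta,a}\sum_tF(\theta^\top x_t-a)$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. For dyadic $r$ with $1\le r\le\sqrt n$, define $f_r$ by
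\[
\widehat f_r(\xi)=\widehat F(\xi)\{\chi(r\xi)-\chi(2r\xi)\}.
\]
This transform is bounded and supported in $1/(2r)\le|\xi|\le2/r$. Moreover,
\[
|f_r(u)|\le C\min\{1/r,1/|u|\},\qquad|f_r'|\le C/r^2,\qquad\Big|F-\sum_rf_r\Big|\le C/\sqrt n.
\]
Put $Y_r(\theta,a)=\sum_{t=1}^nf_r(\theta^\top x_t-a)$ and $\Lambda=\sqrt n/r$. It suffices to prove
\begin{equation}\label{dy}
\E\sup_{\theta,a}|Y_r(\theta,a)|\le C\sqrt n\,\Lambda^{-1/4},
\end{equation}
because the right side sums over dyadic $r$ to at most $C\sqrt n$.

Let $k=10d$. Expand $Y_r^{2k}$, order the times, and use Fourier inversion and independence of the increments. With $u_s=\xi_s+\cdots+\xi_{2k}$, \eqref{cf} gives
\[
\E Y_r(\theta,a)^{2k}\le C\int\prod_{s=1}^{2k}\Big[|\widehat f_r(\xi_s)|\sum_{t=0}^n|\varphi(u_s\theta)|^t\Big]d\xi
\le C\int\prod_{s=1}^{2k}\Big[|\widehat f_r(\xi_s)|\min\{n,u_s^{-2}\}\Big]d\xi.
\]
Change variables to $u$, and group them into the pairs $(u_1,u_2),(u_3,u_4),\ldots$. The members of a pair differ by at least $1/(2r)$, so one has absolute value at least $1/(4r)$. Each pair therefore integrates to at most $Cr\sqrt n$. Thus
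\[
\E Y_r(\theta,a)^{2k}\le C(n/\Lambda)^k.
\]

The event $\max_t\|x_t\|>\Lambda\sqrt n$ has probability at most $C\Lambda^{-2}$, and $|Y_r|\le C\Lambda\sqrt n$ always. This event contributes at most $C\sqrt n/\Lambda$ to \eqref{dy}. On its complement, $|Y_r|\le C\sqrt n/\Lambda$ for $|a|>2\Lambda\sqrt n$, and $Y_r/\sqrt n$ is $C\Lambda^3$--Lipschitz in $(\theta,a/\sqrt n)$. A $\Lambda^{-4}$--net of the remaining parameters has at most $C\Lambda^{5d}$ points. The left side of \eqref{dy} is therefore at most
\[
C\sqrt n\,\big(\Lambda^{-1}+\Lambda^{5d/(2k)-1/2}\big)\le C\sqrt n\,\Lambda^{-1/4}.
\]

For $\Gamma_2$, first fix two slabs of width at most four, with angle sine $\alpha$. By Lemma \ref{A1}(1), the expected number of visits to their intersection during times $0,\ldots,n$ is at most $\gamma=C(\log n)/\alpha$, from any starting point. Ordering the times and using the Markov property (Kac's moment argument), the number of visits $Y$ satisfies $\E Y^s\le s!\gamma^s$ for all integers $s\ge1$. Hence $\PP(Y>2\gamma u)\le2e^{-u}$.

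Take $u$ to be a large multiple of $\log n$. Apply a union bound over directions in $\Theta_n$ and intervals with integer endpoints in $[-n-3,n+3]$. The event $\max_t\|x_t\|<n$ has probability at least $1-C/n$. On it, the observations in any slab of width one lie in one of these wider slabs, with a direction within $n^{-2}$. The angle sine changes by at most $2n^{-2}$, which is harmless if $\alpha\ge1/n$. If $\alpha<1/n$, then $\alpha Y\le1$ directly. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{A3}}. (1) By \eqref{G} and $\E w_1=0$,
\[
q_j(u)=\frac12\int h_j(u-r)\,g_j''(dr),\qquad h_j(u)=\E|u+\theta_j^\top w_1|-|u|.
\]
The function $h_j$ is $2$--Lipschitz, nondecreasing for $u<0$ and nonincreasing for $u>0$. It satisfies $0\le h_j(u)\le2\E(\|w_1\|-|u|)_+$. Its total variation and $\int(1+|u|)h_j(u)du$ are thus bounded, by the third moment condition. Its generalized second derivative is a measure of total variation at most four, so its Fourier transform is bounded by $C/(1+\xi^2)$. Convolution with $g_j''$ transfers these bounds to $q_j$, with the factor $v_j$. Finally, $\sum_k\sup_{[k,k+1]}|q_j|$ is at most $\int|q_j|$ plus the total variation of $q_j$.

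(2) We have $z_t=m(x_t+w_{t+1})-m(x_t)+e_{t+1}-e_t$. The function $m$ is $1$--Lipschitz, and $(w_{t+1},e_t,e_{t+1})$ is $\F_{t+2}$--measurable and independent of $\F_t$.

(3) The function $u\mapsto\E|u+\theta_j^\top x_M-r|$ has derivative $\E\,\mathrm{sign}(u+\theta_j^\top x_M-r)$. By Lemma \ref{A1}(1), this derivative differs from its value at zero by at most $C(1+|u|)/\sqrt M$. Integrate in $u$, then against $g_j''$, and sum over $j$. The claim follows with $a^*=\mathsf P^Mm(0)$ and $b^*=\nabla\mathsf P^Mm(0)$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{A4}}. We use a random partition, a standard device in metric embedding (Bartal, 1996). Divide $\R^{d\times d}$ into cubes of side $\lambda$, with a uniformly random shift. Group the indices according to the cube containing $\theta_j\theta_j^\top$. Two indices are separated with probability at most $C\alpha(\theta_j,\theta_k)/\lambda$. The sum in the lemma thus has expectation at most $C/\lambda$, and some shift meets this bound.

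Within a cell, $\alpha(\theta_j,\theta_k)\le C\lambda$. Take one member as $\theta_Q$, and choose signs so that $\theta_j^\top\theta_Q\ge0$. Then $\|\theta_j-\theta_Q\|\le\sqrt2\,\alpha(\theta_j,\theta_Q)\le C\lambda$. \qed

\medskip
\noindent{\bf Proof of Lemma \ref{A5}}. A coordinate of a uniform unit vector has density
\[
f_d(s)=c_d(1-s^2)^{(d-3)/2}1\{|s|<1\}.
\]
For $d\ge3$, $|f_d(s)-f_d(0)|\le C\min\{1,s^2\}$. Since $\int g=0$,
\[
|\bar g(x)|=\frac1{\|x\|}\Big|\int g(u)\{f_d(u/\|x\|)-f_d(0)\}du\Big|
\le\frac C{\|x\|}\int|g(u)|\min\{1,u^2/\|x\|^2\}du.
\]
Use the boundedness of $\bar g$ on the unit ball, and apply Lemma \ref{A1}(2) to dyadic shells. This gives
\[
\E\sum_{t\ge1}|\bar g(x_t)|\le C+C\int|g(u)|\sum_{k\ge0}2^k\min\{1,u^24^{-k}\}du\le C+C\int(1+|u|)|g(u)|du<\infty.
\]
\qed

\end{document}
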